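# A Kraft Inequality for the High-Probability Error of Discrete Sequence Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With probability $1-\delta$, a Bayes mixture over $K$ measures on infinite sequences has cumulative Kullback-Leibler (KL) error of order $L(L+\ln K)$, where $L=\ln\frac1\delta$. This is tight for the mixture. We determine how much other predictors can gain. For all $K$ and $\delta$ the minimax error lies between $(1+L)\ln K$ and $(1+L)\ln K+L$. More generally, a Kraft inequality describes, up to an additive $L$, which bounds can be promised to the members of a countable class. If $\delta$ is not known in advance, then the attainable bounds are described by an integral test, and the optimal dependence on the confidence is $(1+o(1))L\ln L$. An explicit predictor attains it, and so does Solomonoff's. We also obtain the sharp leading constant for high-probability model aggregation in KL divergence.

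**Keywords.** Sequence prediction; minimax lower bounds; concentration of measure; Kraft inequality; Solomonoff induction.

## 1 Introduction

A sequence $\omega_1\omega_2\cdots$ is drawn from an unknown member $\mu$ of a countable class $\mathcal M$, with no assumption of independence or stationarity. Before each symbol a predictor announces a distribution, and its error $d_t$ is the KL divergence between the true conditional distribution and the announced one. We study the total error $D_\infty=\sum_t d_t$. The Bayes mixture with prior $w$ has $\mathbf E_\mu D_\infty\le\ln\frac1{w_\mu}$ [Sol78], which no predictor can improve in general.

Less is known about bounds that hold with probability $1-\delta$. Write $L=\ln\frac1\delta$. The cumulative squared Hellinger error of the mixture is at most $\ln\frac1{w_\mu}+2L$ [HM07]. For the KL error, Lattimore, Hutter and Sunehag [LHS13] proved a bound of order
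$$L\ln\tfrac1{w_\mu}+L^2$$
and showed that the mixture incurs both terms. To our knowledge no bound of smaller order has been published for any predictor in this generality. We show that the first term is unavoidable, with constant exactly one, and that the second is not.

The paper has three parts. In the first, $\delta$ is known to the predictor. We prove a lower bound for all predictors and show that it is attainable up to an additive $L$. In the second, one predictor must serve every $\delta$. We construct a class on which this costs $L\ln L$ and give an explicit predictor that matches the construction. The third part applies the results to Solomonoff induction, density estimation and confidence bounds.

The closest other work concerns a single estimate made from $n$ i.i.d. samples and $K$ candidate distributions. There the optimal rate is $L\ln K/n$ up to constant factors, by lower bounds in [Mou25, HOE25] and an upper bound in [CLM+26]. The last paper also shows that Bayesian model averaging is suboptimal for that problem. Mourtada [Mou25] found an $L\ln L$ penalty for estimators of discrete distributions that do not know $\delta$.

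Our lower bounds use the idea from [Mou25] of a rare symbol that stays hidden with probability $\delta$. By averaging predictions, the batch results already give a cumulative lower bound of order $L\ln K$ on large alphabets. The batch upper bound does not transfer, since it uses independence and is not summable over $n$. Our upper bound at fixed confidence comes from a new potential function for the dual problem.

## 2 Notation

The alphabet $\mathcal A$ is finite or countable. Finite strings are denoted by $x,y\in\mathcal A^*$, the empty string by $\epsilon$, and $\omega_{<t}=\omega_1\cdots\omega_{t-1}$. We write $u_+=\max\{u,0\}$. Throughout, $\delta,\delta_i\in(0,1)$, $L=\ln\frac1\delta$ and $L_i=\ln\frac1{\delta_i}$.

**Measures and predictors.** A measure $\mu$ is a probability measure on $\mathcal A^\infty$. The probability that the sequence begins with $x$ is $\mu(x)$, and $\mu(y|x)=\mu(xy)/\mu(x)$. A predictor $\rho$ specifies numbers $\rho(a|x)\ge0$ with $\sum_a\rho(a|x)\le1$. These extend to $\rho(y|x)$ by multiplication, and $\rho(x)=\rho(x|\epsilon)$. Sums below one are allowed in order to cover Solomonoff's predictor. The predictors we construct are normalised.

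**Errors.** For $\mu(x)>0$ let
$$d_x(\mu,\rho)=\sum_a\mu(a|x)\ln\frac{\mu(a|x)}{\rho(a|x)},\qquad d_t=d_{\omega_{<t}}(\mu,\rho),\qquad D_\infty(\mu,\rho)=\sum_{t=1}^\infty d_t .$$
We drop the arguments when they are clear. For $u,v\ge0$ let $\mathrm{kl}(u,v)=u\ln\frac uv-u+v$, where $\mathrm{kl}(0,v)=v$ and $\mathrm{kl}(u,0)=\infty$ for $u>0$. This function is non-negative, homogeneous of degree one, convex and lower semicontinuous. We have
$$d_x(\mu,\rho)\ \ge\ \sum_a\mathrm{kl}\big(\mu(a|x),\rho(a|x)\big),\tag{1}$$
with equality if $\rho$ is normalised.

**Tail means.** The conditional value at risk [RU00] of a random variable $X\ge0$ is, in its dual form,
$$\mathrm{CVaR}^\mu_\delta(X)=\sup\{\mathbf E_RX:\ R\text{ is a measure with }R\le\mu/\delta\}.$$
For all $B,b\in[0,\infty)$,
$$\mathrm{CVaR}^\mu_\delta(X)\le B\ \implies\ \mu(X>B)<\delta,\tag{2}$$
$$\mathrm{CVaR}^\mu_\delta(X)\le b+\tfrac1\delta\,\mathbf E_\mu(X-b)_+ .\tag{3}$$
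If the conclusion of (2) failed, then $R=\mu(\cdot\,|X>B)$ would contradict its premise. Inequality (3) follows from $X\le b+(X-b)_+$.

## 3 Fixed Confidence

The starting point is the following result.

**Theorem 1** ([LHS13, Theorem 3 and Proposition 4]). *The Bayes mixture $\xi=\sum_\nu w_\nu\nu$ satisfies $D_\infty(\mu,\xi)\le e\ln\frac6\delta\cdot(\ln\frac2\delta+\ln\frac1{w_\mu})$ with $\mu$-probability at least $1-\delta$. For a certain class of two measures, $D_\infty(\mu,\xi)>\frac{L}{4\ln2}(L+2\ln\frac{1-w_\mu}{w_\mu}-3\ln2)$ with $\mu$-probability at least $\delta$.*

We ask which bounds are possible when the predictor is arbitrary. Let $I$ be a countable index set, and give each $i\in I$ a confidence parameter $\delta_i$ and a budget $B_i\in[0,\infty)$. Call the budgets *attainable* if for every family of measures $(\nu_i)_{i\in I}$ there is a predictor $\rho$ with
$$\nu_i\big(D_\infty(\nu_i,\rho)>B_i\big)\le\delta_i\qquad\text{for all }i\in I.$$
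The predictor may depend on the entire family and on all the $\delta_i$. The relevant condition turns out to be
$$\boxed{\ \sum_i\pi_iB_i\ \ge\ \sum_i\pi_i(1+L_i)\ln\frac1{\pi_i}\quad\text{for all finitely supported distributions }\pi\text{ on }I.\ }\tag{4}$$
The minimum of $\sum_i\pi_i(b_i+\ln\pi_i)$ over distributions on a finite set is $-\ln\sum_ie^{-b_i}$. So when all $\delta_i$ equal $\delta$, condition (4) is the Kraft inequality
$$\sum_i\exp\Big(-\frac{B_i}{1+L}\Big)\le1 .$$

**Theorem 2.** *Attainable budgets satisfy (4). This remains true if only binary sequences with independent symbols are considered.*

**Theorem 3.** *If (4) holds, then for every family $(\nu_i)_{i\in I}$ there is a predictor $\rho$ with $\mathrm{CVaR}^{\nu_i}_{\delta_i}(D_\infty(\nu_i,\rho))\le B_i+L_i$ for all $i$. In particular, the budgets $B_i+L_i$ are attainable.*

Let $Q(K,\delta)$ be the infimum of the common budgets that are attainable for $K$ measures with all $\delta_i=\delta$. The two theorems give the following at once.

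**Corollary 4.** *For all $K$ and $\delta$,*
$$(1+L)\ln K\ \le\ Q(K,\delta)\ \le\ (1+L)\ln K+L .$$
*For every countable class $\mathcal M$, prior $w$ and $\delta$ there is a predictor such that, for each $\mu\in\mathcal M$, with $\mu$-probability at least $1-\delta$,*
$$D_\infty\le(1+L)\ln\tfrac1{w_\mu}+L.$$

**Proof of Theorem 2.** Let $\pi$ have support $\{1,\dots,K\}$. Fix $N\in\mathbb N$ and put $\gamma_i=1-\delta_i^{1/(N+1)}$, so that $N\gamma_i\to L_i$ as $N\to\infty$. Divide the first $KN$ time-steps into $K$ blocks of length $N$. Under $\nu_i$ the bits are independent. Each bit of block $i$ is one with probability $\gamma_i$, bit $KN+i$ is one, and all other bits are zero. Measures outside the support of $\pi$ play no role.

Suppose $\rho$ meets the budgets. The string $0^{KN+i-1}1$ has $\nu_i$-probability $(1-\gamma_i)^N>\delta_i$, so the error accumulated along it is at most $B_i$. With $v_i=\rho(0^{i-1}1|0^{KN})$ this says
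$$B_i\ \ge\ \sum_{t=1}^{KN}d_{0^{t-1}}(\nu_i,\rho)+\ln\frac1{v_i}.$$
If $t$ lies in block $j$ and $q=\rho(1|0^{t-1})$, then
$$\sum_i\pi_id_{0^{t-1}}(\nu_i,\rho)\overset{(a)}\ge\pi_j\,\mathrm{kl}(\gamma_j,q)+(1-\pi_j)q\overset{(b)}=\pi_j\gamma_j\ln\frac1{\pi_j}+\mathrm{kl}(\pi_j\gamma_j,q)\overset{(c)}\ge\pi_j\gamma_j\ln\frac1{\pi_j}.$$
Here (a) keeps only the symbol one in (1), (b) is a rearrangement, and (c) uses $\mathrm{kl}\ge0$.

The strings $0^{i-1}1$ are prefix-free, so $\sum_iv_i\le1$ and hence $\sum_i\pi_i\ln\frac1{v_i}\ge\sum_i\pi_i\ln\frac1{\pi_i}$. Altogether
$$\sum_i\pi_iB_i\ge\sum_i\pi_i(1+N\gamma_i)\ln\frac1{\pi_i}.$$
Letting $N\to\infty$ gives (4). ∎

Theorem 3 is proved by duality. An opponent chooses a prior $\pi$ and replaces each $\nu_i$ by a tilted measure $R_i\le\nu_i/\delta_i$. The data come from $R_i$, but the error is still measured against $\nu_i$. The next lemma bounds the cost of the natural response, which mixes the original predictions using the tilted posterior.

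**Lemma 5.** *Let $\pi$ be a strictly positive distribution on a finite set. Let $R_i$ be measures with $\eta\nu_i\le R_i\le\nu_i/\delta_i$ for some $\eta>0$. Put $\bar R=\sum_i\pi_iR_i$, and for $\bar R(x)>0$ let*
$$p_i(x)=\frac{\pi_iR_i(x)}{\bar R(x)},\qquad\rho(a|x)=\sum_ip_i(x)\,\nu_i(a|x).$$
*Then*
$$\sum_i\pi_i\,\mathbf E_{R_i}D_\infty(\nu_i,\rho)\le\sum_i\pi_i\Big((1+L_i)\ln\frac1{\pi_i}+L_i\Big).$$

**Proof.** The measures $R_i$ and $\nu_i$ vanish on the same strings, and the corresponding terms are omitted from all sums. Define
$$u_i(x)=1+\ln\frac{\nu_i(x)}{\delta_iR_i(x)},\qquad V(x)=\sum_ip_i(x)\,u_i(x)\ln\frac e{p_i(x)} .$$
The quantity $u_i-1$ measures how much tilting is still available to the opponent. By assumption $u_i\ge1$, so $V\ge1$. Both are bounded. We claim that
$$\sum_ip_i(x)\,d_x(\nu_i,\rho)\ \le\ V(x)-\sum_a\bar R(a|x)V(xa).\tag{$\star$}$$
Multiplying $(\star)$ by $\bar R(x)$ and summing over the strings of length less than $n$ gives
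$$\sum_i\pi_i\,\mathbf E_{R_i}\sum_{t=1}^nd_{\omega_{<t}}(\nu_i,\rho)\le V(\epsilon)-1=\sum_i\pi_i(1+L_i)\ln\frac e{\pi_i}-1 .$$
The lemma then follows by monotone convergence.

To prove $(\star)$, fix $x$ and abbreviate $p_i=p_i(x)$, $u_i=u_i(x)$, $P_{ia}=\nu_i(a|x)$ and $R_{ia}=R_i(a|x)$. Put
$$r_{ia}=\frac{p_iR_{ia}}{\bar R(a|x)}=p_i(xa),\qquad q_{ia}=\frac{p_iP_{ia}}{\rho(a|x)},\qquad c_a=\frac{\bar R(a|x)}{\rho(a|x)}.$$
For each $a$, both $(r_{ia})_i$ and $(q_{ia})_i$ are distributions. Moreover
$$\ln\frac e{p_i}-\sum_aR_{ia}\ln\frac e{r_{ia}}=d_x(R_i,\bar R)\ge0.\tag{5}$$
The ratios $P_{ia}/R_{ia}$ are bounded above and away from zero. Together with (5), this makes all series below absolutely convergent. Now
$$\begin{aligned}
V(x)&-\sum_a\bar R(a|x)V(xa)\\
&\overset{(a)}=\sum_ip_i\Big[u_i\ln\frac e{p_i}-\sum_aR_{ia}\Big(u_i+\ln\frac{P_{ia}}{R_{ia}}\Big)\ln\frac e{r_{ia}}\Big]\\
&\overset{(b)}\ge\sum_ip_i\Big[\ln\frac e{p_i}-\sum_aR_{ia}\Big(1+\ln\frac{P_{ia}}{R_{ia}}\Big)\ln\frac e{r_{ia}}\Big]\\
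&\overset{(c)}=\sum_{i,a}p_i\Big[P_{ia}\ln\frac{r_{ia}}{p_i}+\mathrm{kl}(R_{ia},P_{ia})\ln\frac e{r_{ia}}\Big]\\
&\overset{(d)}=\sum_ip_i\,d_x(\nu_i,\rho)+\sum_a\rho(a|x)\sum_i\Big[\mathrm{kl}(c_ar_{ia},q_{ia})\ln\frac e{r_{ia}}-q_{ia}\ln\frac{q_{ia}}{r_{ia}}\Big]\\
&\overset{(e)}\ge\sum_ip_i\,d_x(\nu_i,\rho).
\end{aligned}$$
Step (a) uses $u_i(xa)=u_i+\ln(P_{ia}/R_{ia})$ and $\bar R(a|x)r_{ia}=p_iR_{ia}$. Step (b) holds because $u_i\ge1$ and its coefficient is non-negative by (5). Step (c) uses $R(1+\ln\frac PR)=P-\mathrm{kl}(R,P)$ and $\sum_aP_{ia}=1$. Step (d) uses $q_{ia}/p_i=P_{ia}/\rho(a|x)$ and the homogeneity of $\mathrm{kl}$. Step (e) applies Lemma 14 from the appendix to each $a$. ∎

**Proof of Theorem 3.** The set $\Theta=[0,1]^{\mathcal A^*\times\mathcal A}$ is convex, and compact in the product topology. For each pair $j=(i,R)$, where $R\le\nu_i/\delta_i$ is a measure, put $\beta_j=B_i+L_i$ and
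$$f_j(\theta)=\sum_{x:R(x)>0}R(x)\sum_a\mathrm{kl}\big(\nu_i(a|x),\theta_{xa}\big).$$
Each $f_j:\Theta\to[0,\infty]$ is convex and lower semicontinuous. If $\theta$ is a normalised predictor, then $f_j(\theta)=\mathbf E_RD_\infty(\nu_i,\theta)$.

Take finitely many pairs, numbered $1,\dots,n$, and strictly positive weights $\alpha_j$ summing to one. Let $\pi_i$ be the total weight of the pairs with index $i$, and let $R_i$ be the weighted average of their measures. Apply Lemma 5 to $(1-\eta)R_i+\eta\nu_i$ and then use (4). This gives a predictor with $(1-\eta)\sum_j\alpha_jf_j(\rho)\le\sum_j\alpha_j\beta_j$. Letting $\eta\to0$,
$$\inf_\theta\sum_j\alpha_jf_j(\theta)\le\sum_j\alpha_j\beta_j.\tag{6}$$

Let $C$ be the set of $v\in\mathbb R^n$ such that some $\theta$ has $f_j(\theta)\le v_j$ for all $j\le n$. It is convex, closed under increasing coordinates, contained in $[0,\infty)^n$, and non-empty by (6). Suppose $\beta$ is outside its closure. Separation gives a non-zero $\alpha\ge0$ with $\inf_{v\in C}\alpha\cdot v>\alpha\cdot\beta$. Since $C\subseteq[0,\infty)^n$, this strict inequality survives adding a small positive constant to every $\alpha_j$. After normalising $\alpha$, it contradicts (6).

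Therefore the closed sets $\{f_j\le\beta_j+\varepsilon\}$, over all pairs $j$ and all $\varepsilon>0$, have the finite intersection property. By compactness some $\theta$ satisfies $f_j(\theta)\le\beta_j$ for every pair.

It remains to normalise. Let $Z_x=\sum_a\theta_{xa}$. If $\nu_i(x)>0$ for some $i$, then $f_{(i,\nu_i)}(\theta)<\infty$ forces $0<Z_x<\infty$. Put $\rho(a|x)=\theta_{xa}/Z_x$ for such $x$ and define $\rho$ arbitrarily elsewhere. Then
$$\sum_a\mathrm{kl}(\nu_i(a|x),\theta_{xa})=d_x(\nu_i,\rho)+Z_x-1-\ln Z_x\ge d_x(\nu_i,\rho).$$
Hence $\mathbf E_RD_\infty(\nu_i,\rho)\le B_i+L_i$ for every pair $(i,R)$. Attainability follows from (2). ∎

The additive $L$ in Theorem 3 cannot be replaced by $cL$ for any $c<1-\ln2$, as the next result shows. It is proved in Appendix B.

**Proposition 6.** $\liminf_{\delta\to0}Q(2,\delta)/L\ge1$.

## 4 Unknown Confidence

The predictor of Theorem 3 depends on $\delta$, whereas the Bayes mixture does not. We now require one predictor for all $\delta$.

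Call $g:[0,\infty)\to[0,\infty)$ a *profile* if it is non-decreasing and 1-Lipschitz. Given a predictor $\rho$ and a string with $\nu(x)>0$, define
$$z_\nu(x)=\ln\frac{\rho(x)}{\nu(x)},\qquad m_\nu(x)=\max\{z_\nu(y):y\text{ is a prefix of }x\}.$$
The prefixes include $\epsilon$ and $x$. Thus $m_\nu(x)\ge0$ is the strongest evidence seen so far against $\nu$. Given a profile $g_\nu$ for each $\nu\in\mathcal M$, define $\rho$ recursively by
$$\boxed{\ \sigma_\nu(x)=\exp\big(m_\nu(x)-z_\nu(x)-g_\nu(m_\nu(x))\big),\qquad\rho(a|x)=\frac{\sum_\nu\sigma_\nu(x)\,\nu(a|x)}{\sum_\nu\sigma_\nu(x)}.\ }\tag{7}$$
We set $\sigma_\nu(x)=0$ if $\nu(x)=0$, and predict arbitrarily if this holds for every $\nu$.

The choice $g_\nu(s)=\ln\frac1{w_\nu}+s$ gives the Bayes mixture. A slower profile keeps more weight on discredited models. For $K$ models on a fixed finite alphabet, (7) takes $O(K)$ operations per time-step.

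**Theorem 7.** *Suppose $\sum_\nu\int_0^\infty e^{-g_\nu(s)}ds\le1$. Then (7) is well defined. For all $\mu\in\mathcal M$ and all $\delta$ it satisfies $\mathbf E_\mu D_\infty\le g_\mu(0)$ and*
$$\mathrm{CVaR}_\delta^\mu(D_\infty)\ \le\ g_\mu(0)+\int_0^Lg_\mu(s)\,ds+L\ \le\ (1+L)g_\mu(L)+L .$$

For example,
$$g_\star(s)=\ln(3+s)+2\ln\ln(3+s)$$
is a profile with $\int_0^\infty e^{-g_\star}=1/\ln3<1$. Taking $g_\nu=\ln\frac1{w_\nu}+g_\star$ replaces the $L^2$ of Theorem 1 by $(1+o(1))L\ln L$. The expected error is still at most $\ln\frac1{w_\mu}+1.3$.

The proof uses the following lemma, whose stopping argument is that of the Garsia-Neveu lemma [Gar73].

**Lemma 8.** *Let $g$ be a profile and $\rho$ a predictor with $\rho(y|x)\ge e^{-g(m_\mu(x))}\mu(y|x)$ for all $x,y$ with $\mu(x)>0$. Then $\mathbf E_\mu D_\infty\le g(0)$, and for all $\delta$,*
$$\mathrm{CVaR}^\mu_\delta(D_\infty)\le g(0)+\int_0^Lg(s)\,ds+L .$$

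**Proof.** The chain rule for the KL divergence and monotone convergence give
$$\mathbf E_\mu\Big[\sum_{k\ge t}d_k\,\Big|\,\omega_{<t}\Big]\le g(m_\mu(\omega_{<t})).\tag{8}$$
The case $t=1$ is the first claim.

Let $m^*=\sup_tm_\mu(\omega_{<t})$. The ratio $\rho/\mu$ is a non-negative $\mu$-supermartingale starting at one. Ville's inequality [Vil39] therefore gives $\mu(m^*>s)\le e^{-s}$, and so $\mathbf E_\mu(m^*-s)_+\le e^{-s}$ for $s\ge0$.

Fix $b\ge0$ and let $\tau$ be the first $t$ with $d_1+\dots+d_t>b$. For all $s\ge0$,
$$\mathbf E_\mu(D_\infty-b)_+\overset{(a)}\le\mathbf E_\mu\Big[\mathbf 1_{\tau<\infty}\sum_{t\ge\tau}d_t\Big]\overset{(b)}\le\mathbf E_\mu\big[\mathbf 1_{D_\infty>b}\,g(m^*)\big]\overset{(c)}\le g(s)\,\mu(D_\infty>b)+e^{-s}.\tag{9}$$
Step (a) holds because the errors before $\tau$ sum to at most $b$. Step (b) uses (8) and the fact that $\{\tau=t\}$ is determined by $\omega_{<t}$. Step (c) uses $g(m^*)\le g(s)+(m^*-s)_+$.

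Let $b(s)$ be the least $b\ge0$ with $\mu(D_\infty>b)\le e^{-s}$. This function is non-decreasing. If $T$ is a standard exponential variable, then $b(T)$ has the law of $D_\infty$. Hence
$$c(s):=e^s\int_s^\infty b(v)e^{-v}dv=b(s)+e^s\,\mathbf E_\mu(D_\infty-b(s))_+ .$$
The function $c$ is locally absolutely continuous and $c(0)=\mathbf E_\mu D_\infty\le g(0)$. By (9), $c'(s)=c(s)-b(s)\le g(s)+1$ almost everywhere. Finally, (3) gives $\mathrm{CVaR}^\mu_\delta(D_\infty)\le c(L)$. Integrating $c'$ completes the proof. ∎

**Proof of Theorem 7.** We show that the weights $\sigma_\nu$ always sum to at most one. The argument adapts the running-maximum martingales of [AY79], which were used for betting in [DRS+11].

For $u\in(0,1]$ let $F_\nu(u)=\int_{\ln(1/u)}^\infty e^{-g_\nu(s)}ds$, and let $F_\nu(0)=0$. Then $F_\nu'(e^{-m})=e^{m-g_\nu(m)}$ is non-decreasing in $m$, so $F_\nu$ is concave. With $U=e^{-z_\nu(x)}$ and $u=e^{-m_\nu(x)}$ define
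$$W_\nu(x)=F_\nu(u)+F_\nu'(u)(U-u),$$
and put $W_\nu(x)=0$ if $\nu(x)=0$. Concavity gives $F_\nu(u)\ge uF'_\nu(u)$. Hence $W_\nu(x)\ge F'_\nu(u)U=\sigma_\nu(x)$.

We prove by induction, over the strings with positive probability under some model, that $\rho(x)>0$ and $\sum_\nu W_\nu(x)\le1$. For $x=\epsilon$ this is the assumption. If it holds at $x$, then $0<\sum_\nu\sigma_\nu(x)\le1$. So $\rho(\cdot|x)$ is defined, and $\rho(xa)>0$ whenever some $\nu(xa)>0$.

Fix such an $a$. For $\nu(x)>0$ let $U'=U\,\nu(a|x)/\rho(a|x)$. Then
$$W_\nu(xa)\overset{(a)}\le F_\nu(u)+F'_\nu(u)(U'-u)\overset{(b)}=W_\nu(x)+\sigma_\nu(x)\Big(\frac{\nu(a|x)}{\rho(a|x)}-1\Big).$$
If $U'\ge u$, then (a) is an equality. Otherwise $W_\nu(xa)=F_\nu(U')$ and (a) is concavity. Step (b) substitutes the definitions. By (7) the last terms sum to zero over $\nu$, which completes the induction.

Now let $\mu(xy)>0$. Since $\sigma_\mu(xy)\le1$ and $m-g_\mu(m)$ is non-decreasing,
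$$z_\mu(xy)\ge m_\mu(xy)-g_\mu(m_\mu(xy))\ge m_\mu(x)-g_\mu(m_\mu(x))\ge z_\mu(x)-g_\mu(m_\mu(x)).$$
This is the hypothesis of Lemma 8. ∎

The summability condition in Theorem 7 is necessary up to constants, and a single binary class shows it for all $\delta$. Let $\nu_0$ produce only zeros. The times $t_{ik}=2^{i-1}(2k-1)$, for $i,k\ge1$, list each positive integer exactly once. Under $\nu_i$ the bits are independent, bit $t_{ik}$ is one with probability $\frac1{k+1}$, and all other bits are zero.

**Theorem 9.** *Let $\rho$ be any predictor whose total error $\lambda=D_\infty(\nu_0,\rho)$ on the zero sequence is finite.*

1. *For all $i\ge1$ and $s>0$, we have $\nu_i\big(D_\infty\ge s\ln\frac s{e\lambda}\big)>\frac12e^{-s}$.*
2. *Let $g_i:[0,\infty)\to[0,\infty]$ be measurable, with $\nu_i\big(D_\infty>(1+L)g_i(L)\big)\le\delta/6$ for all $i\ge1$ and all $\delta$. Then*
$$\sum_{i\ge1}\int_0^\infty e^{-g_i(s)}ds\le e^2\lambda .$$

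**Proof.** Let $q_{ik}=\rho(1|0^{t_{ik}-1})$. Applying (1) to $\nu_0$ gives $\sum_{i,k}q_{ik}\le\lambda$. Cut $[0,\infty)$ into consecutive intervals $J_1,J_2,\dots$, where $J_k$ has length $\frac1{k+1}$. Define $f_i=(k+1)q_{ik}$ on $J_k$, so that $\sum_i\int_0^\infty f_i\le\lambda$. Again by (1), the error against $\nu_i$ at time $t_{ik}$ on the zero sequence is at least
$$\mathrm{kl}\big(\tfrac1{k+1},q_{ik}\big)=\int_{J_k}\mathrm{kl}(1,f_i).$$

Given $s>0$, let $N$ be minimal such that $J_1,\dots,J_N$ have total length at least $s$. Then $s>\sum_{k<N}\frac1{k+1}\ge\ln\frac{N+1}2$, and so
$$\nu_i(0^{t_{iN}-1})=\prod_{k<N}\frac k{k+1}=\frac1N>\frac12e^{-s}.\tag{10}$$
On this event the errors up to time $t_{iN}$ sum to at least $\Psi_i(s)=\int_0^s\mathrm{kl}(1,f_i)$. We have
$$e^{-\Psi_i(s)/s}\overset{(a)}\le e\cdot\exp\Big(\frac1s\int_0^s\ln f_i\Big)\overset{(b)}\le\frac{e\lambda}s,$$
where (a) uses $\mathrm{kl}(1,f)\ge-\ln f-1$ and (b) is Jensen's inequality. This proves the first claim.

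For the second take $s=1+L$. The probability in (10) then exceeds $\delta/6$, so $g_i(L)\ge\Psi_i(s)/s$. Knopp's inequality [HLP52, Theorem 335] states that every $f\ge0$ satisfies
$$\int_0^\infty\exp\Big(\frac1s\int_0^s\ln f\Big)ds\le e\int_0^\infty f.$$
Together with (a) it gives $\int_0^\infty e^{-g_i}\le e^2\int_0^\infty f_i$. Summing over $i$ completes the proof. ∎

In particular, no predictor has exponential tails under both $\nu_0$ and $\nu_1$. The exact threshold is an integral test.

**Corollary 10.** *For a profile $g$ the following are equivalent.*

1. $\int_0^\infty e^{-g(s)}ds<\infty$.
2. *There is a constant $C\ge0$ such that every countable class and prior $w$ admit a predictor with*
$$\mu\Big(D_\infty>(1+L)\big(\ln\tfrac1{w_\mu}+g(L)+C\big)\Big)\le\delta\qquad\text{for all }\mu\in\mathcal M\text{ and all }\delta.$$

*If the first statement fails, then the second already fails for $\mathcal M=\{\nu_0,\nu_1\}$.*

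**Proof.** If the integral is finite, apply Theorem 7 and (2) with $g_\nu=g+\ln\frac1{w_\nu}+(\ln\int e^{-g})_+$.

Conversely, suppose the bound holds for $\{\nu_0,\nu_1\}$. Then $\lambda<\infty$, because $\nu_0$ is deterministic. Apply the bound to $\nu_1$ at level $\delta/6$. Since $\ln6<2$ and $g$ is 1-Lipschitz, the threshold is at most $(3+L)(g(L)+C')$ for a constant $C'$. Since $g(L)\le g(0)+L$, this is at most $(1+L)(g(L)+C'')$ for a constant $C''$. Now use Theorem 9 with $g_1=g+C''$ and $g_i=\infty$ for $i>1$. ∎

For instance, the coefficient 2 in $g_\star$ can be lowered to any number above 1, but not to 1. Figure 1 collects the results for $K$ models.

| Predictor | Error with probability $1-\delta$ | Room for improvement |
|---|---|---|
| Bayes mixture [LHS13] | $O\big((1+L)\ln K+L^2\big)$ | order is tight for the mixture |
| $\delta$ known | $(1+L)\ln K+L$ | at most $L$, for any predictor |
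| $\delta$ unknown | $(1+L)(\ln K+g(L)+O(1))$ | possible if and only if $\int e^{-g}<\infty$ |

*Figure 1: High-probability bounds on the cumulative KL error.*

## 5 Applications

**Solomonoff induction.** Let $M$ be Solomonoff's universal semimeasure on binary strings, and let $\mathrm{KP}$ denote prefix complexity. For computable $\mu$ we have the dominance $M\ge2^{-\mathrm{KP}(\mu)-O(1)}\mu$. We also use [CHS07, Theorem 4], a variant of a result attributed there to Muchnik and Shen. For all computable $\mu$ and all $x,y$ with $\mu(x)>0$,
$$\log_2\frac{\mu(y|x)}{M(y|x)}\le\mathrm{KP}(\mu)+\mathrm{KP}\Big(\Big\lceil\log_2\frac{M(x)}{\mu(x)}\Big\rceil\Big)+O(1).\tag{11}$$
Although $M$ is itself a mixture, it avoids the $L^2$ term.

**Theorem 11.** *There is a constant $C$ such that for every computable $\mu$ and every $\delta$, with $\mu$-probability at least $1-\delta$,*
$$D_\infty(\mu,M)\le(1+L)\big(\mathrm{KP}(\mu)\ln2+g_\star(L)+C\big).$$
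*For $\mu=\nu_1$ the $(1-\delta)$-quantile of $D_\infty(\mu,M)$ is $(1+o(1))L\ln L$ as $\delta\to0$.*

**Proof.** Let $\rho(a|x)=M(a|x)$, so that $\rho(x)\ge M(x)$. If $M(x)\le\mu(x)$, then dominance bounds the left side of (11) by $\mathrm{KP}(\mu)+O(1)$. Otherwise the integer $n=\lceil\log_2(M(x)/\mu(x))\rceil$ lies between $1$ and $1+m_\mu(x)/\ln2$. The standard prefix code for integers gives
$$\mathrm{KP}(n)\ln2\le g_\star(n)+O(1)\le g_\star(m_\mu(x))+O(1).$$
So Lemma 8 applies with $g=\mathrm{KP}(\mu)\ln2+g_\star+O(1)$. For the lower bound, dominance over $\nu_0$ gives $\lambda<\infty$, and we use the first part of Theorem 9 with $s=L-\ln2$. ∎

**Density estimation.** Suppose $n$ i.i.d. samples are drawn from one of $K\ge2$ known distributions $P_1,\dots,P_K$ on a measurable space. In [CLM+26, Theorem 1] the KL error of an estimator is bounded by $75\ln(2K)\ln(2/\delta)/n$ with probability $1-\delta$. Theorem 3 reduces the leading constant to one.

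**Corollary 12.** *There is an estimator $\hat P$ such that, under each $P_i$, with probability at least $1-\delta$,*
$$\mathrm{KL}(P_i\|\hat P)\le\frac{(1+L)\ln K+L}n .$$
*No bound smaller than $(1-e^{-L/n})\ln K$ is attainable for all $P_1,\dots,P_K$. The ratio of the two bounds tends to one when $K,L\to\infty$ and $L=o(n)$.*

**Proof.** On a countable space, average the first $n+1$ predictions of the predictor in Corollary 4, as in [YB99]. By convexity the error is at most $D_\infty/(n+1)$.

On a general space let $\bar P=\frac1K\sum_iP_i$ and $\eta>0$. Partition the space by the values of $(\lfloor\eta^{-1}\ln\frac{dP_i}{d\bar P}\rfloor)_{i\le K}$, which lie in the countable set $(\mathbb Z\cup\{-\infty\})^K$. Discard the $\bar P$-null cells and estimate the probabilities of the others as above. Spread the mass of each cell in proportion to $\bar P$. Within a cell of positive $P_i$-probability, the conditional density of $P_i$ with respect to that of $\bar P$ is at most $e^\eta$. By the chain rule this adds at most $\eta$ to the error. For small $\eta$ it is absorbed by replacing $n+1$ with $n$.

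The lower bound is the construction of [Mou25, Lemma 1] with its constant computed. Let $P_i$ put mass $\gamma<1-e^{-L/n}$ on $i$ and the rest on $0$. The all-zero sample has probability above $\delta$ under every $P_i$. Any estimate made from it satisfies
$$\frac1K\sum_i\mathrm{KL}(P_i\|\hat P)\ge\frac1K\sum_i\mathrm{KL}(P_i\|\bar P)=\gamma\ln K.\qquad\blacksquare$$

**Confidence bounds.** In [LHS13] an observable upper confidence bound $\hat d_t$ on $d_t$ is constructed, and it is suggested that the dependence on $1/\delta$ should be logarithmic. A polylogarithmic total width is consistent with our results, but $O(L)$ is impossible for any predictor that does not depend on $\delta$.

**Corollary 13.** *Let $\rho$ and $\lambda$ be as in Theorem 9 and let $\delta<\frac12$. Let $\hat d_t\ge0$ be functions of $\omega_{<t}$ with $\nu_1(\forall t:d_t\le\hat d_t)\ge1-\delta$. Then, with $s=L-\ln2$, we have $\sum_t\hat d_t\ge s\ln\frac s{e\lambda}$ with $\nu_0$-probability one.*

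**Proof.** The event in (10) has $\nu_1$-probability above $\delta$, and it determines $d_t$ and $\hat d_t$ for $t\le t_{1N}$. So $d_t\le\hat d_t$ at these times on the zero sequence. These $d_t$ sum to at least $\Psi_1(s)\ge s\ln\frac s{e\lambda}$. ∎

## 6 Conclusions

Passing from expectation to confidence $1-\delta$ multiplies the code length $\ln\frac1{w_\mu}$ by $1+L$, and no predictor avoids this in the worst case. The further $L^2$ paid by the Bayes mixture comes from discounting discredited models exponentially fast. It can be reduced to $L$ when $\delta$ is known, and to $(1+o(1))L\ln L$, but no further, when it is not.

Two questions remain at fixed confidence. We have only located the best coefficient of the additive $L$ in Theorem 3 between $1-\ln2$ and $1$. Also, the predictor in that theorem is obtained by compactness, and we do not have an efficient version of it. The explicit rule (7) with $g_\nu(s)=\ln\frac{1+L}{w_\nu}+\frac s{1+L}$ guarantees $(1+L)\ln\frac{1+L}{w_\mu}+\frac32L$. For the uniform prior this is asymptotically optimal when $K\to\infty$ and $\ln(1+L)=o(\ln K)$.

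## A Technical Lemma

**Lemma 14.** *Let $q$ and $r$ be strictly positive distributions on a finite set, and let $c>0$. Then*
$$\sum_iq_i\ln\frac{q_i}{r_i}\le\sum_i\mathrm{kl}(cr_i,q_i)\ln\frac e{r_i}.$$

**Proof.** We first show that for $y>0$ and $A=1+(\ln y)_+$,
$$y\ln y\le A\,\mathrm{kl}(c,y)+c(y-1).\tag{12}$$
The right side is convex in $c$ and is minimised at $c=ye^{-(y-1)/A}$, where it equals $Ay(1-e^{-(y-1)/A})$. So it suffices to prove
$$\ln y\le A\big(1-e^{-(y-1)/A}\big).$$
If $y=1-s\le1$, this reads $e^s-1\le-\ln(1-s)$, which holds term by term in the power series. If $y=e^s\ge1$, it is equivalent to $(1+s)\ln(1+s)\le e^s-1$. Both sides vanish at $s=0$, and their derivatives satisfy $1+\ln(1+s)\le e^s$. This proves (12).

Now take $y=q_i/r_i$, for which $A\le\ln\frac e{r_i}$. Multiplying (12) by $r_i$ gives
$$q_i\ln\frac{q_i}{r_i}\le\mathrm{kl}(cr_i,q_i)\ln\frac e{r_i}+c(q_i-r_i).$$
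The last terms cancel in the sum over $i$. ∎

## B Proof of Proposition 6

Fix $\gamma\in(0,1)$ and let $\nu_+$ and $\nu_-$ be the i.i.d. Bernoulli measures with parameters $(1\pm\gamma)/2$. Normalising a predictor cannot increase its errors, so Pinsker's inequality gives
$$d_x(\nu_+,\rho)+d_x(\nu_-,\rho)\ge\gamma^2$$
for every $\rho$ and $x$.

Let $n$ be even. There are at least $2^n/(n+1)$ strings of length $n$ with exactly $n/2$ ones. Each has probability $2^{-n}(1-\gamma^2)^{n/2}$ under both measures. Along each of them the error against at least one of the two measures is at least $n\gamma^2/2$. Hence one of the measures suffers this error with probability at least
$$\frac{(1-\gamma^2)^{n/2}}{2(n+1)}.$$
As $\delta\to0$, the largest even $n$ for which this exceeds $\delta$ is $(2+o(1))L/\ln\frac1{1-\gamma^2}$. Therefore
$$\liminf_{\delta\to0}\frac{Q(2,\delta)}L\ge\frac{\gamma^2}{-\ln(1-\gamma^2)}.$$
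The right side tends to one as $\gamma\to0$. ∎
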